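\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ordo}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\BNL}{\mathrm{BNL}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\one}{\mathbf 1}

\title{When does rounding replace activation functions?\\
A classification of number formats and monotone rounding rules}
\author{Claude}
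\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study linear neural networks, whose only operations are affine maps and rounding. We consider every discrete format with at least four numbers, and every monotone rule, deterministic or randomized, that rounds to a neighbouring number. Weights are real, roundings are independent, outputs are read by thresholds at rounds fixed in advance, and overflow counts as failure. We show that these networks simulate all Boolean networks with high probability, for exponentially many rounds at polynomial size, with exactly one exception: an equally spaced format with unbiased stochastic rounding. In particular, unbiased rounding gives universal computation as soon as two gaps of the format differ. In binary floating-point formats of precision $p\geq 2$ that contain $1$ and $2^p+2$, we also obtain a simulation of linear size that never fails, with truth values represented by absolute values. We then characterize the exceptional arithmetic. With inverse polynomial advantage, its linear networks compute exactly the functions that have polynomial-size majority circuits of depth two, even if size, running time and word length are unrestricted. If ReLU nodes are added, then the number of ReLU evaluations needed for a function of two one-hot encoded $n$-bit arguments equals its randomized communication complexity, up to factors and terms of order $\log n$.
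\end{abstract}

\section{Introduction}

This article asks in which arithmetics a neural network needs activation functions. Ahvonen, Heiman and Kuusisto \cite{AHK} characterized recurrent floating-point networks by \emph{Boolean network logic} $\BNL$, whose programs update finitely many Boolean variables in parallel. They found that the characterization holds even when every activation function is the identity. Their construction for the identity uses the saturation of floats at the ends of the format. They proposed randomization and fixed-point arithmetic as the next settings to study.

We treat both proposals together, and we exclude saturation, which is itself an activation function. A \emph{format} is a discrete set of reals. A \emph{rounding rule} sends each number to one of its two neighbours in the format, possibly at random. It is \emph{monotone} if the mean of the rounded value is a non-decreasing function of the number. An \emph{arithmetic} is a format together with a rule. In a \emph{linear network}, each node rounds an affine function, with real coefficients, of the values of other nodes. Distinct roundings are independent, and a run fails if it leaves the range of the format. Outputs are read by thresholding affine functions of the state at rounds fixed in advance.

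The central case is \emph{stochastic rounding}, the unique rule that is exact on average. Under this rule, and in the absence of overflow, the mean of every node is an affine function of the input. One might therefore expect the network to be computationally trivial. Our main theorem shows that this depends on the format. Call an arithmetic \emph{exceptional} if its numbers are equally spaced, as in fixed-point formats, and its rule is stochastic rounding.

\smallskip\noindent
\textbf{Theorem \ref{thm:main}.} \emph{For an arithmetic with at least four numbers and a monotone rule, the following are equivalent.
\begin{enumerate}
\item The arithmetic is not exceptional.
\item For every $\BNL$-program of size $s$ and depth $d$, every $T\geq1$ and every $0<\delta\leq\frac12$, some linear network with $\ordo(sk^2)$ nodes simulates the first $T$ rounds with delay $\ordo((d+1)k)$ and error $\delta$, where $k=\log(sT/\delta)$.
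\item Every Boolean function is computed with probability $\frac23$ by some linear feedforward network.
\end{enumerate}}

For unequally spaced formats, the implied constants are absolute. Thus, moving one number of a fixed-point format by an arbitrarily small amount makes stochastic rounding universal, and only the weights depend on that amount. The mechanism is as follows. Two unequal gaps let a network produce a rounding error that vanishes unless two given bits are both true. The network bets on this error and raises the stake after each loss. Its winnings have mean zero under stochastic rounding, but with high probability they equal the conjunction of the bits.

For floats, we can also remove the real weights, the error probability and the time limit. The next theorem concerns the networks of \cite{AHK}, in which the weights belong to the format and every operation is rounded.

\smallskip\noindent
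\textbf{Theorem \ref{thm:float}.} \emph{Consider a binary floating-point format of precision $p\geq2$ that contains $1$ and $2^p+2$. A $\BNL$-program of size $s$ and depth $d$ translates to a network with identity activations, weights $\pm1$, $\ordo(s)$ nodes and delay $\ordo(d+1)$. Whichever neighbouring float is chosen in each rounding, the network never overflows, and the absolute values of designated nodes reproduce the whole run of the program.}
\smallskip

In the exceptional arithmetic, the correspondence with $\BNL$ fails. We determine what replaces it. A \emph{depth-two majority circuit} is a threshold of thresholds with polynomially bounded integer weights.

\smallskip\noindent
\textbf{Theorem \ref{thm:maj}.} \emph{A family of Boolean functions is computed with probability $\frac12+1/\mathrm{poly}(n)$ by linear feedforward networks over exceptional arithmetics if and only if it has depth-two majority circuits of polynomial size. No bound on the size, depth, weights or word length of the networks is assumed.}
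\smallskip

Activation functions are therefore necessary in this arithmetic, and we can count how many are needed. For $f\colon\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$, let $\act(f)$ be the least number of $\ReLU$ nodes in a feedforward network over $\Z$ with stochastic rounding that computes $f$ with probability $\frac23$ from one-hot encodings of its two arguments. Linear nodes are free. Let $R(f)$ be the public-coin communication complexity of $f$.

\smallskip\noindent
\textbf{Theorem \ref{thm:cc}.} \emph{For $n\geq2$, we have $R(f)=\ordo((\act(f)+1)\log n)$ and $\act(f)=\ordo(R(f)+\log n)$. For the inner product modulo two, $\act(\IP_n)=\Theta(n)$.}
\smallskip

Both theorems rest on the fact that a stochastically rounded run over $\Z$ is distributed as the difference of two deterministically rounded runs with shared random offsets. Their lower bounds also cover recurrent networks read at a fixed round, and rounding after every operation. Table~\ref{tab} summarizes the results.

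\begin{table}[h]
\centering
\caption{Linear feedforward networks of unrestricted size, with advantage $1/\mathrm{poly}(n)$. The last column refers to success probability $\frac23$.}\label{tab}
\smallskip
\small
\begin{tabular}{|l|l|l|c|}
\hline
\textbf{Format} & \textbf{Rule} & \textbf{Functions computed} & \textbf{ReLUs for $\IP_n$}\\ \hline
Unequally spaced & Any & All & $0$\\ \hline
At least four numbers & Monotone, biased & All & $0$\\ \hline
Equally spaced, $\geq3$ numbers & Stochastic & Depth-two majority & $\Theta(n)$\\ \hline
\end{tabular}
\end{table}

\textbf{Related work.}
The power of \emph{deterministic} rounding is well documented. Foerster \cite{Foerster} observed non-linear behaviour in deep linear floating-point networks, and Lefaucheux et al.\ \cite{LOPS} proved undecidability for linear dynamical systems with floating-point rounding and unbounded exponents. Networks with identity activations represent essentially all functions in floating-point arithmetic \cite{HPLP} and in fixed-point arithmetic \cite{PPH}. Representation under arbitrary summation orders is studied in \cite{PHLP}. Our model, with one rounding after each affine map, follows \cite{PPH}, except that we allow real weights.

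Stochastic rounding is used in low-precision learning \cite{Gupta} and is surveyed in \cite{Croci}. Exactness in expectation is proved for basic linear algebra in \cite{CHM}, and for certain ReLU networks in \cite{Exact}. Implementations with few random bits can be biased \cite{FF}. Theorems~\ref{thm:main} and~\ref{thm:float} show that an exact mean places little restriction on a typical run. The Fourier analysis of quantizers is classical \cite{WKL}, but our bounds take a different route.

Several ingredients are borrowed. The case of biased rules adapts the smoothing and squaring arguments of universal approximation \cite{Leshno,KL}, so the substance of the classification lies in the unbiased case. The betting scheme is the classical doubling strategy. The search for a one-sided conjunction that can be amplified was suggested by the distillation of non-local boxes \cite{BS}. Rounding two additive shares separately is the local truncation method of Mohassel and Zhang \cite{MZ}. Our passage from a matrix decomposition to a Fourier norm is a finite form of the averaging used for Schur multipliers on amenable groups (cf.\ \cite{BF}), and we sample characters as Bruck and Smolensky do \cite{BrS}. Lower bounds for the inner product were proved for depth-two majority circuits in \cite{HMPST} and for linear decision trees in \cite{GT}.

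\section{Preliminaries}

Logarithms are in base two, and $\{y\}=y-\lfloor y\rfloor$. We write $\one[P]$ for the truth value of a statement $P$ and $\one_A$ for the indicator function of a set $A$.

\subsection{Boolean network logic}

A \textbf{$\BNL$-program} \cite{AHK} has finitely many \textbf{head predicates}. Each head predicate $X$ has one rule, whose \textbf{body} is built from head predicates and $\top$ with $\neg$ and $\land$. In round $0$, the \textbf{input predicates} receive the input and the other predicates receive fixed truth values. In round $t+1$, the predicate $X$ receives the value that its body had in round $t$. The \textbf{size} of a program is the number of symbols in it, and its \textbf{depth} is the greatest nesting depth of connectives in a body. We will simulate all head predicates, so those marked for output need no separate treatment.

\subsection{Arithmetics}

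A \textbf{format} is a set $F\subseteq\R$ with at least two elements and with finitely many elements in each bounded interval. Its \textbf{range} is its convex hull. A \textbf{gap} is an open interval between two consecutive elements, and $F$ is \textbf{equally spaced} if all gaps have the same length.

A \textbf{rounding rule} $\rho$ assigns a random element $\rho(y)\in F$ to each $y$ in the range. We require that $\rho(y)=y$ for $y\in F$, and that otherwise $\rho(y)$ is an endpoint of the gap containing $y$. The rule is \textbf{monotone} if $y\mapsto\E\rho(y)$ is non-decreasing. \textbf{Stochastic rounding} $\SR$ is the rule with $\E\rho(y)=y$ for all $y$, and every other rule is \textbf{biased}. The pair $(F,\rho)$ is an \textbf{arithmetic}. It is \textbf{exceptional} if $F$ is equally spaced and $\rho=\SR$.

\subsection{Linear networks}

A \textbf{linear feedforward network} over $(F,\rho)$ has real inputs $x_1,\dots,x_n$ and \textbf{nodes} $z_1,\dots,z_G$. A \textbf{signal} is an affine function of the inputs and nodes, with real coefficients. The value of a node is $z_i=\rho(y_i)$, where the signal $y_i$ involves only inputs and earlier nodes. Each rounding uses fresh randomness. An \textbf{overflow} occurs if some $y_i$ lies outside the range of $F$. Inputs have \textbf{height} $0$, and the height of $z_i$ is the least positive integer exceeding the heights of everything involved in $y_i$.

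The network has an output signal $o$, and its \textbf{answer} is $\one[o\geq0]$. It \textbf{computes $f\colon\{0,1\}^n\to\{0,1\}$ with probability $\pi$} if for every $x$, with probability at least $\pi$, there is no overflow and the answer is $f(x)$. In Section~\ref{sec:exc}, we also allow \textbf{ReLU nodes} $z_i=\max\{y_i,0\}$.

A (recurrent) \textbf{linear network} is a finite directed graph with real weights $w_{uv}$ and biases $b_v$. Its state evolves by
\[
g_{t+1}(v)=\rho\Big(b_v+\sum_u w_{uv}\,g_t(u)\Big).
\]
We fix distinct $\sigma(0),\sigma(1)\in F$. In round $0$, an input node holds $\sigma(x)$ for its input bit $x$, and the other nodes hold fixed elements of $F$. The network \textbf{simulates the first $T$ rounds} of a program \textbf{with delay $D$ and error $\delta$} if there are affine functions $\ell_X$ of the state with the following property. On every input, with probability at least $1-\delta$, there is no overflow up to round $DT$, and for all head predicates $X$ and all $t\leq T$,
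\[
X\text{ is true in round }t\iff \ell_X(g_{Dt})\geq\tfrac12 .
\]

\begin{remark}\label{rem:basic}
We will use three observations.
\begin{enumerate}
\item If $\phi$ is an invertible affine map of $\R$, then networks over $(F,\rho)$ and over $(\phi(F),\phi\circ\rho\circ\phi^{-1})$ translate to each other by changing coefficients.
\item A recurrent network run for a fixed number of rounds unrolls to a feedforward network. This also holds if every sum and every product by a weight is rounded separately, since each such operation can be made a node.
\item By the first observation, an exceptional format may be taken to consist of consecutive integers. Replacing it by $\Z$ preserves all runs without overflow and their probabilities. Hence lower bounds for $(\Z,\SR)$ hold for all exceptional arithmetics.
\end{enumerate}
\end{remark}

\section{Conjunctions from rounding errors}

Negation is the affine map $x\mapsto1-x$, so the only connective that needs work is conjunction. In this section, we construct it in the non-exceptional arithmetics of Theorem~\ref{thm:main}.

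\begin{definition}
An arithmetic \textbf{has conjunctions} if there are constants $0\leq\eta<\frac12$ and $C$ such that for every integer $k\geq1$, some linear feedforward network with two inputs and at most $Ck$ nodes satisfies the following.
\begin{itemize}
\item Its output signal involves nodes only, not inputs.
\item If the inputs are within $\eta$ of bits $a$ and $b$, then with probability at least $1-2^{-k}$ there is no overflow and the output signal is within $\eta$ of $a\land b$.
\end{itemize}
\end{definition}

\subsection{Unequally spaced formats}

Informally, we round once and then map the endpoints of a long gap onto those of an adjacent short gap. These two numbers survive a second rounding unchanged, whereas the third number involved lands inside a gap.

\begin{lemma}\label{lem:uneven}
If $F$ is not equally spaced, then $(F,\rho)$ has conjunctions for every rounding rule $\rho$, with $\eta=0$ and $C=2$.
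\end{lemma}

\begin{proof}
Some two adjacent gaps have different lengths. By Remark~\ref{rem:basic}, we may assume that $-1,0,\lambda$ are consecutive elements of $F$ and $\lambda>1$. Given a signal $y$, introduce the nodes
\[
u=\rho(y),\qquad v=\rho(-u/\lambda),
\]
and consider the second rounding error $v+u/\lambda$.
\begin{itemize}
\item If $0\leq y\leq\lambda$, then $u\in\{0,\lambda\}$. Thus $-u/\lambda\in\{0,-1\}\subseteq F$, and the error is $0$.
\item If $y=-1$, then $u=-1$ and $-u/\lambda=1/\lambda$ lies in the gap $(0,\lambda)$. The error is either $-1/\lambda<0$ or $\lambda-1/\lambda>0$.
\end{itemize}
Let $\nu$ be one of the last two values that has probability at least $\frac12$, and let $\nu'$ be the other. Put $\kappa=1-\nu'/\nu>1$. The signal $e(y)=(v+u/\lambda)/\nu$ vanishes for $0\leq y\leq\lambda$. For $y=-1$, it equals $1$ with probability at least $\frac12$, and otherwise it equals $1-\kappa$.

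We now use $k$ copies of this pair of nodes. Define the signals
\[
y_0=1-a-b,\qquad e_j=e(y_j),\qquad y_{j+1}=\frac{y_j+e_j}{\kappa},\qquad o=\sum_{j=0}^{k-1}\kappa^je_j .
\]
The signal $o$ involves nodes only, and the sum telescopes to $o=\kappa^ky_k-y_0$.

If $a\land b=0$, then $y_0\in\{0,1\}$. By induction, $y_j=y_0/\kappa^j\in[0,1]$ and $e_j=0$ for all $j$, so $o=0$. If $a\land b=1$, then $y_0=-1$. When $y_j=-1$, we get $y_{j+1}=0$ with probability at least $\frac12$, and $y_{j+1}=-1$ otherwise. When $y_j=0$, we get $y_{j+1}=0$. Hence $y_k=0$ and $o=1$ with probability at least $1-2^{-k}$. In both cases, every number that is rounded lies in $[-1,\lambda]$.
\end{proof}

\begin{example}
The consecutive floats $3,4,6$ of precision two give $\lambda=2$. Under stochastic rounding, $e(-1)$ is $1$ with probability $\frac34$ and $-3$ with probability $\frac14$, so $\kappa=4$. On the input $(1,1)$, the output is $1$ with probability $1-4^{-k}$ and $1-4^k$ otherwise. Its mean is $0$, as it is on the other three inputs.
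\end{example}

\subsection{Biased rounding}

A biased rule has a non-affine mean, which a network can approximate by averaging.

\begin{lemma}\label{lem:biased}
If $|F|\geq4$ and $\rho$ is monotone and biased, then $(F,\rho)$ has conjunctions.
\end{lemma}

\begin{proof}
Call a continuous function $h\colon\R^n\to\R$ \emph{approximable} if for every compact $K$ and every $\varepsilon>0$ there is a constant $C$ as follows. For every $k\geq1$, some linear feedforward network with at most $Ck$ nodes has an output signal that involves nodes only and, for each $x\in K$, is within $\varepsilon$ of $h(x)$ without overflow with probability at least $1-2^{-k}$. Approximable functions are closed under affine combinations, affine substitutions and locally uniform limits. By uniform continuity on compact sets and a union bound, they are also closed under composition. We show that $x^2$ is approximable.

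Let $J$ be the interior of the range of $F$, and let $\mu(y)=\E\rho(y)$. The interval $J$ contains two elements of $F$, which are fixed by $\mu$. If $\mu$ were affine on $J$, it would be the identity and $\rho$ would be $\SR$. So $\mu$ is not affine on $J$.

For small $\tau>0$, let $\mu_\tau$ be the convolution of $\mu$ with a smooth probability density supported on $[-\tau,\tau]$. It is smooth on $J_\tau=\{y:[y-\tau,y+\tau]\subseteq J\}$. As $\tau\to0$, it converges to $\mu$ at the continuity points of $\mu$, which are dense in $J$. If every $\mu_\tau$ were affine, then $\mu$ would agree with an affine function on a dense set, and by monotonicity on all of $J$. Hence we can fix $\tau$ and $y_0\in J_\tau$ with $\mu_\tau''(y_0)\neq0$. Then, locally uniformly in $x$,
\[
x^2=\lim_{\theta\to0}\frac{\mu_\tau(y_0+\theta x)+\mu_\tau(y_0-\theta x)-2\mu_\tau(y_0)}{\theta^2\mu_\tau''(y_0)} .
\]
It remains to approximate $\mu_\tau$ on a compact neighbourhood of $y_0$ in $J_\tau$. If $q$ is the quantile function of the density, then $\mu_\tau(y)=\int_0^1\mu(y-q(t))\,dt$. The integrand is monotone in $t$ and uniformly bounded, so the sums $\frac1N\sum_{j=1}^N\mu(y-q(j/N))$ converge to $\mu_\tau(y)$ uniformly. Fix a large $N$. By Hoeffding's inequality, each term is approximated to any fixed accuracy, with failure probability at most $2^{-k}/(2N)$, by the average of $\ordo(k)$ nodes $\rho(y-q(j/N))$. These nodes do not overflow. Thus $x^2$ is approximable.

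Since $xy=\frac14((x+y)^2-(x-y)^2)$, all polynomials are approximable, and by the Weierstrass theorem so are all continuous functions. Choose a continuous $h(x,y)$ that equals $0$ for $x+y\leq\frac54$ and $1$ for $x+y\geq\frac74$. Approximating it within $\frac18$ on $[-\frac18,\frac98]^2$ gives conjunctions with $\eta=\frac18$.
\end{proof}

\section{From BNL to linear networks}

In this section, we assemble connectives into recurrent networks. We first simplify the rules of the program, and then give one translation for arithmetics with conjunctions and another for floats.

\subsection{Programs with bounded rules}

The following is a weaker version of the fully-open form of \cite{AHK}. We include its short proof.

\begin{lemma}\label{lem:local}
For every program $\Lambda$ of size $s$ and depth $d$, there is a program $\Lambda'$ with $\ordo(s)$ head predicates, the same input predicates, and bodies of size $\ordo(1)$. Every head predicate of $\Lambda$ is one of $\Lambda'$, and its value in round $(d+1)t$ of $\Lambda'$ is its value in round $t$ of $\Lambda$.
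\end{lemma}

\begin{proof}
For each compound subformula $\varphi$, add a predicate $Y_\varphi$ whose body applies the main connective of $\varphi$ to the predicates of its immediate subformulae. For atomic $\varphi$, let $Y_\varphi$ stand for $\varphi$. Add a cycle of predicates $C_0,\dots,C_d$ such that $C_i$ is true exactly in the rounds congruent to $i$ modulo $d+1$. Replace the body $\psi$ of each original predicate $X$ by $(C_d\land Y_\psi)\lor(\neg C_d\land X)$, with $\lor$ expressed by $\neg$ and $\land$.

Let $t_0=(d+1)t$. The original predicates are constant in the rounds $t_0,\dots,t_0+d$. By induction on $h$, the predicate of a subformula of depth $h$ has the correct value in the rounds $t_0+h,\dots,t_0+d$. Thus the original predicates are updated correctly in round $t_0+d+1$.
\end{proof}

\subsection{Arithmetics with conjunctions}

Informally, we arrange one step of the program in layers and join the layers into a cycle. All nodes update in every round, so the cycle carries several computations at once. Only one of them is read, but none of them may overflow.

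\begin{theorem}\label{thm:sim}
Suppose that an arithmetic has conjunctions. For every program of size $s$ and depth $d$, every $T\geq1$ and every $0<\delta\leq\frac12$, some linear network with $\ordo(s\log^2(sT/\delta))$ nodes simulates the first $T$ rounds with delay $\ordo((d+1)\log(sT/\delta))$ and error $\delta$. The implied constants depend only on $C$.
\end{theorem}

\begin{proof}
Let $\Phi\colon\{0,1\}^m\to\{0,1\}^m$ be the update map of the program from Lemma~\ref{lem:local}. Replace each body $\psi$ by $\psi\land\psi$. Implement $\top$ by $1$, negation by $x\mapsto1-x$, and each conjunction by a network with a parameter $k$ to be chosen later. We obtain a feedforward network $\cC$ with $m$ inputs and $G=\ordo(sk)$ nodes, all of height at most $H=\ordo(k)$, where $H\geq2$. Its output signals $o_1,\dots,o_m$ are affine functions of the vector $r\in F^G$ of node values. If the inputs are within $\eta$ of $b\in\{0,1\}^m$, then, except with probability $\varepsilon=\ordo(s2^{-k})$, there is no overflow and the outputs are within $\eta$ of $\Phi(b)$.

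The recurrent network has layers $0,\dots,H-1$. Layer $0$ stores a vector $r\in F^G$ and the encodings $\sigma(c_0),\dots,\sigma(c_m)$ of $m+1$ bits. Fix any $r^*\in F^G$. We say that layer $0$ \emph{represents} the vector $x$ with
\[
x_j=o_j(r)+c_j-c_0\,o_j(r^*),
\]
which is an affine function of the layer. For $1\leq i<H$, layer $i$ stores a copy of layer $0$ and the nodes of $\cC$ of height at most $i$. It is computed from layer $i-1$: the nodes of height $i$ are evaluated, with the represented vector as the input of $\cC$, and the rest is copied. Copying is exact because $\rho$ fixes $F$. Layer $0$ is computed from layer $H-1$ by storing all node values of $\cC$ in $r$ and setting every $c_j$ to $0$. There are $\ordo(H(G+m))=\ordo(sk^2)$ nodes.

Initially, layer $0$ has $r=r^*$ and $c_0=1$, and $(c_1,\dots,c_m)$ is the initial configuration of the program. It then represents this configuration exactly. The input nodes are those that store the bits $c_j$ of the input predicates.

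Consider a pass around the cycle that starts by representing a vector within $\eta$ of some $b\in\{0,1\}^m$. Say that it \emph{succeeds} if it has no overflow and ends by representing a vector within $\eta$ of $\Phi(b)$. This has probability at least $1-\varepsilon$. Apply this to a pass that starts from the zero vector. By averaging, each layer $i\geq1$ has a possible content from which the rest of that pass succeeds with probability at least $1-\varepsilon$. We use this content to initialize layer $i$.

Let $D=H(d+1)$. In the first $DT$ rounds, each of the $H$ computations makes at most $(d+1)T+1$ full or partial passes. Since $d\leq s$, all passes succeed except with probability at most
\[
H((d+1)T+1)\,\varepsilon=\ordo(ks^2T2^{-k}).
\]
This is at most $\delta$ for a suitable $k=\ordo(\log(sT/\delta))$. If all passes succeed, then in round $Dt$ each $x_j$ is within $\eta<\frac12$ of the correct truth value. We take the $x_j$ as the functions $\ell_X$.
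\end{proof}

\subsection{An error-free translation for floats}

Here we use the networks of \cite{AHK}. Weights and biases belong to the format, and each product and sum is rounded. Under stochastic rounding without overflow, the mean of a node is affine in the input, so no node can take two fixed values according to $a\land b$ with certainty. We therefore represent falsity by $0$ and truth by either of $\pm1$.

\begin{theorem}\label{thm:float}
Let $F$ be a binary floating-point format of precision $p\geq2$ that contains $1$ and $2^p+2$. For every program of size $s$ and depth $d$, there is a network over $F$ with identity activations, weights $\pm1$, $\ordo(s)$ nodes and a node $v_X$ for each head predicate $X$, such that the following holds for some $D=\ordo(d+1)$. Whichever neighbouring float is chosen in each rounding, there is no overflow, and $|g_{Dt}(v_X)|$ is the truth value of $X$ in round $t$ for all $t\geq0$. Input bits are given as $0$ and $1$.
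\end{theorem}

\begin{proof}
Let $B=2^p\geq4$. All integers of absolute value at most $B$ belong to $F$, and $(B,B+2)$ is a gap. Given a node with value $y\in\{-3,\dots,2\}$, use three layers to compute
\[
u=\rho(B+y),\qquad u'=u-B,\qquad e(y)=u'-y,
\]
copying $y$ along. The last two operations are exact. If $y\neq1$, then $B+y\in F$ and $e(y)=0$. If $y=1$, then $u\in\{B,B+2\}$ and $e(y)=\pm1$.

For $a,b\in\{-1,0,1\}$, define
\[
\mathrm{NOT}(a)=e(1+a),\qquad
\mathrm{AND}(a,b)=\sum_{\alpha,\beta\in\{-1,1\}}e(\alpha a+\beta b-1).
\]
The arguments of $e$ lie in $\{-3,\dots,2\}$ and are computed exactly. The value $\mathrm{NOT}(a)$ is $\pm1$ if $a=0$, and $0$ otherwise. The term of $\mathrm{AND}(a,b)$ with index $(\alpha,\beta)$ is non-zero exactly when $(a,b)=(\alpha,\beta)$. Hence the sum is exact in any order. It is $\pm1$ if both $a$ and $b$ are non-zero, and $0$ otherwise.

Implement each body of the program from Lemma~\ref{lem:local} with these gadgets, using a node with bias $1$ for $\top$. Insert copying nodes so that all bodies have the same constant number $H$ of layers and no two edges have the same ends. Identify the output of the body of $X$ with the node $v_X$. Initialize the nodes $v_X$ with the initial truth values, and the inner layers with their values in some evaluation on the zero vector. Each of the $H$ interleaved computations then always supplies values in $\{-1,0,1\}$ to the gadgets. The claim follows with $D=H(d+1)$.
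\end{proof}

\section{Descriptive complexity for the exceptional arithmetic}\label{sec:exc}

In this section, we show that two players can run a network over $(\Z,\SR)$ while communicating only at its $\ReLU$ nodes and its output. We derive both characterizations from this. By Remark~\ref{rem:basic}, the lower bounds apply to every exceptional arithmetic.

\subsection{Splitting a run between two players}

In a \textbf{comparison}, Alice and Bob each submit a real number, and both learn whether Alice's number is at least Bob's.

\begin{lemma}\label{lem:split}
Let $\cN$ be a feedforward network over $(\Z,\SR)$ with $n$ inputs and $r$ $\ReLU$ nodes. Suppose that Alice holds $w\in\R^{n+1}$ and Bob holds $w'\in\R^{n+1}$, where $w-w'=(1,x)$. Using shared randomness $U$, $r+1$ comparisons and no other communication, they can produce a bit distributed as the answer of $\cN$ on $x$. If $r=0$, this bit is $\one[O_U(w)\geq O_U(w')]$ for a real function $O_U$ that depends only on $\cN$ and $U$.
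\end{lemma}

\begin{proof}
Regard the constant $1$ as an extra input, so that all signals are linear. For each input or node $z$, the players keep shares $z^A$ and $z^B$, and we define $z=z^A-z^B$. The input shares are $w$ and $w'$. Shares of signals are obtained by linearity.

For a rounding node with argument $y=y^A-y^B$, take a fresh shared number $U_i$, uniform in $[0,1)$, and set
\[
z^A=\lfloor y^A+U_i\rfloor,\qquad z^B=\lfloor y^B+U_i\rfloor .
\]
Given all earlier randomness, $V=\{y^B+U_i\}$ is uniform in $[0,1)$. Moreover, $y^A+U_i=y+V+z^B$. Hence $z^A-z^B=\lfloor y+V\rfloor$, which has the distribution of $\SR(y)$.

For a $\ReLU$ node, the players compare $y^A$ with $y^B$. They keep these shares if $y^A\geq y^B$, and otherwise both take $0$. By induction, the differences of the shares have the joint distribution of the nodes of $\cN$. A last comparison gives the answer. If $r=0$, both players apply the same map $O_U$ to obtain their share of the output signal.
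\end{proof}

\subsection{The number of activations}

Let $n\geq2$ and $f\colon\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$. We give a network the $2\cdot2^n$ inputs $\one[a=a_0]$ and $\one[b=b_0]$, so that every function of $a$ alone or of $b$ alone is a signal. Let $\act(f)$ be the least number of $\ReLU$ nodes in such a network over $(\Z,\SR)$ that computes $f(a,b)$ with probability $\frac23$. Lower bounds on $\act(f)$ also apply when the inputs are the bits of $a$ and $b$.

Let $R(f)$ be the public-coin communication complexity of $f$ with error $\frac13$, and let $\IP_n(a,b)=\sum_ia_ib_i\bmod2$. We use three known facts.
\begin{enumerate}
\item[(C1)] Two $n$-bit integers can be compared with error $\varepsilon$ by a public-coin protocol with $\ordo(\log n+\log(1/\varepsilon))$ bits \cite{Nisan}.
\item[(C2)] A public-coin protocol on $n$-bit inputs can be made to use $\ordo(\log n)$ random bits, at the cost of adding any fixed positive constant to its error \cite{Newman}.
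\item[(C3)] A deterministic protocol with $c$ bits, whose transcript determines its answer, agrees with $\IP_n$ on at most a fraction $\frac12+2^{c-n/2-1}$ of the inputs. This is the discrepancy bound, see \cite{KN}.
\end{enumerate}

\begin{theorem}\label{thm:cc}
We have $R(f)=\ordo((\act(f)+1)\log n)$ and $\act(f)=\ordo(R(f)+\log n)$. Moreover, $\act(\IP_n)=\Theta(n)$, and $\act(\IP_n)>0$ for $n\geq200$.
\end{theorem}

\begin{proof}
\emph{From networks to protocols.} Let $r=\act(f)$. We may assume $r<n$, since $R(f)\leq n+1$. Apply Lemma~\ref{lem:split}, with $w$ containing the constant $1$ and Alice's inputs, and $-w'$ containing Bob's inputs. Given $U$ and the results of earlier comparisons, each player can submit at most $2^n$ different numbers. Replace the numbers by their ranks in the union of these two sets, which have $n+1$ bits. By (C1), each comparison then costs $\ordo(\log n)$ bits with error $1/(12(r+1))$. The protocol is correct with probability at least $\frac7{12}$, and a constant number of repetitions raises this to $\frac23$.

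\emph{From protocols to networks.} By repetition and (C2), $f$ is computed with error $\frac14$ by a complete binary decision tree of depth $c=\ordo(R(f)+\log n)$. Each inner vertex is labelled by a bit that is a fair coin, a function of $a$ or a function of $b$. Each leaf is labelled by a constant bit. All labels are signals, a coin being the node $\SR(\frac12)$.

The network descends the tree while keeping the list of all labels of the current subtree. Let $h$ be the label of its root, and let $(L_i)_{i<m}$ and $(L'_i)_{i<m}$ be the lists of the subtrees for $h=0$ and $h=1$. For a large integer $Q$, compute
\[
P=\ReLU\Big(\sum_{i<m}L_iQ^i-hQ^m\Big)+\ReLU\Big(\sum_{i<m}L'_iQ^i-(1-h)Q^m\Big).
\]
The digits of $P$ in base $Q$ form the list of the chosen subtree. Introduce the nodes $S_i=\SR(P/Q^i)$ for $i<m$, and put $S_m=0$. The digits are bits, so $\{P/Q^i\}<1/(Q-1)$. Thus $S_i=\lfloor P/Q^i\rfloor$ except with probability at most $1/(Q-1)$. If this holds for all $i$, the signals $S_i-QS_{i+1}$ are the digits.

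The number of these nodes does not depend on $Q$, so we can make their total error at most $\frac1{12}$. After $c$ steps, one bit remains, and we take this bit minus $\frac12$ as the output signal. The network has $2c$ $\ReLU$ nodes and error at most $\frac13$.

\emph{The inner product.} On bits, $x\land y=\ReLU(x+y-1)$ and $x\oplus y=x+y-2(x\land y)$. This gives $\act(\IP_n)\leq2n$. For the lower bound, let $r=\act(\IP_n)$. Fix $U$ in Lemma~\ref{lem:split} so that the resulting deterministic procedure, which makes $r+1$ comparisons, is correct on at least $\frac23$ of all inputs.

We implement the comparisons in phases, for uniformly random inputs. Given the transcript so far, the input is uniform on a rectangle. Let $u(a)$ and $v(b)$ be the numbers to be compared, and let $\theta$ be a median of $u$ on the rectangle. The players announce the signs, in $\{-1,0,1\}$, of $u(a)-\theta$ and $v(b)-\theta$, using four bits. This settles the comparison unless the signs are equal and non-zero. By independence, that has probability at most $\frac12\Pr[v<\theta]+\frac12\Pr[v>\theta]\leq\frac12$.

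The expected communication is therefore at most $8(r+1)$ bits. Stop after $96(r+1)$ bits. By Markov's inequality, the protocol remains correct on at least $\frac7{12}$ of the inputs. Now (C3) gives $96(r+1)\geq n/2-\log6$. Hence $r=\Omega(n)$, and $r>0$ for $n\geq200$.
\end{proof}

\subsection{From linear networks to majority circuits}

A family $f_n\colon\{0,1\}^n\to\{0,1\}$ has \textbf{depth-two majority circuits of polynomial size} if
\begin{equation}\label{eq:maj}
f_n(x)=\one[S(x)\geq0],\qquad S(x)=\sum_{j=1}^m w_j\,\one[a_j\cdot x\geq t_j]-t,
\end{equation}
where $m$, $t$, $w_j$, $t_j$ and the entries of $a_j$ are integers of absolute value polynomial in $n$.

The next lemma bounds the Fourier norm of a linear network in terms of $n$ alone. Informally, the size of the numbers in the network is irrelevant because a comparison depends only on ranks.

\begin{lemma}\label{lem:fourier}
Let $\pi(x)$ be the probability that a linear feedforward network over $(\Z,\SR)$ answers $1$ on $x\in\{0,1\}^n$. Let $M=n+2$ and $h=\lceil(n+1)\log M\rceil$. There are complex numbers $c_\xi$ such that for all $x\in\{0,1\}^n$,
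\[
\pi(x)=\sum_{\xi\in\{0,\dots,M-1\}^{n+1}}c_\xi\,\omega^{\xi\cdot(1,x)},\qquad\sum_\xi|c_\xi|\leq2(h+1),
\]
where $\omega$ is a primitive $M$th root of unity.
\end{lemma}

\begin{proof}
Let $\Gamma=\{0,\dots,M-1\}^{n+1}$, which we identify with the group $\Z_M^{n+1}$, and let $Q=\{0,\dots,M-2\}^{n+1}$. Then $|\Gamma|/|Q|=(1+\frac1{n+1})^{n+1}<4$. Write $\hat x=(1,x)$. For $w\in Q$, the vector $w+\hat x$ lies in $\Gamma$ without reduction modulo $M$. By Lemma~\ref{lem:split},
\begin{equation}\label{eq:avg}
\pi(x)=\E_U\,\frac1{|Q|}\sum_{w\in Q}\one[O_U(w+\hat x)\geq O_U(w)] .
\end{equation}

Fix $U$, and replace the values of $O_U$ on $\Gamma$ by their ranks, written with $h$ bits. One rank is at least another exactly when they are equal, or when they first differ at some position $i\in\{1,\dots,h\}$ and the first has a $1$ there. These $h+1$ cases exclude each other. Splitting each case according to the common prefix $j$, we obtain
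\[
\one[O_U(v)\geq O_U(w)]=\sum_{i=0}^h\sum_j\one_{A_{ij}}(v)\,\one_{B_{ij}}(w)\qquad(v\in\Gamma,\ w\in Q).
\]
For each $i$, the sets $A_{ij}\subseteq\Gamma$ are pairwise disjoint, and so are the sets $B_{ij}\subseteq Q$.

For $A,B\subseteq\Gamma$, the function $z\mapsto\sum_{w\in\Gamma}\one_A(w+z)\one_B(w)$ has the Fourier coefficients $|\Gamma|\,\widehat{\one_A}(\xi)\overline{\widehat{\one_B}(\xi)}$, where transforms are normalized as averages over $\Gamma$. By the Cauchy--Schwarz inequality and Parseval's identity, their absolute values sum to at most $\sqrt{|A||B|}$. So, for fixed $U$, the average in \eqref{eq:avg} is the value at $\hat x$ of a function whose Fourier coefficients have absolute sum at most
\[
\frac1{|Q|}\sum_{i=0}^h\sum_j\sqrt{|A_{ij}||B_{ij}|}\leq(h+1)\frac{\sqrt{|\Gamma||Q|}}{|Q|}\leq2(h+1).
\]
Averaging over $U$ preserves this bound.
\end{proof}

\begin{lemma}\label{lem:tomaj}
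If a linear feedforward network over $(\Z,\SR)$ computes $f$ with probability $\frac12+\gamma$, where $\gamma>0$, then $f$ has the form \eqref{eq:maj} with all parameters bounded by a fixed polynomial in $n$ and $1/\gamma$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:fourier}, and let $L=\sum_\xi|c_\xi|\leq2(h+1)$. We may assume that $f$ is not constant, so $L>0$. Draw $\xi_1,\dots,\xi_N$ independently with probabilities $|c_\xi|/L$, and put
\[
\varphi_j(s)=\operatorname{Re}\big(c_{\xi_j}\omega^s\big)/|c_{\xi_j}|\in[-1,1].
\]
For each $x$, the mean of $L\varphi_j(\xi_j\cdot\hat x)$ is $\pi(x)$. By Hoeffding's inequality and a union bound, some choice with $N=\ordo(nh^2/\gamma^2)$ makes $\frac LN\sum_j\varphi_j(\xi_j\cdot\hat x)$ differ from $\pi(x)$ by at most $\gamma/4$ for all $x$.

Let $K=\lceil4L/\gamma\rceil$, and let $q_j(s)$ be an integer nearest to $K\varphi_j(s)$. Then $\frac L{NK}\sum_jq_j(\xi_j\cdot\hat x)$ is within $\gamma/2$ of $\pi(x)$. Thus $f$ is obtained by thresholding the integer $\sum_jq_j(\xi_j\cdot\hat x)$, whose absolute value is at most $NK$. Finally, for integers $0\leq s\leq(n+1)M$,
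\[
q_j(s)=q_j(0)+\sum_{i=1}^{(n+1)M}\big(q_j(i)-q_j(i-1)\big)\one[s\geq i].
\]
Substituting $s=\xi_j\cdot\hat x$ gives \eqref{eq:maj}.
\end{proof}

\subsection{From majority circuits to linear networks}

For the converse, we write $S(x)$ as a combination of the variances of rounding errors. A second layer of roundings turns these variances into probabilities.

\begin{lemma}\label{lem:frommaj}
A family with depth-two majority circuits of polynomial size is computed with probability $\frac12+1/\mathrm{poly}(n)$ by linear feedforward networks over $(\{-1,0,1\},\SR)$ that have polynomial size and height at most two and never overflow.
\end{lemma}

\begin{proof}
Let $f$ be given by \eqref{eq:maj}, and assume that it is not constant. Choose a polynomially bounded $M\geq2$, and shift each $a_j\cdot x$ by an integer to obtain a signal $s_j$ with values in $\{0,\dots,M-1\}$. Then $S=\sum_jh_j(s_j)-t$ for $M$-periodic functions $h_j\colon\Z\to\Z$ with $|h_j|\leq W=\max_j|w_j|$.

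Let $V(s)=\{s/M\}(1-\{s/M\})$, and write $\Delta g(s)=g(s+1)-2g(s)+g(s-1)$. Since $V(s)=s(M-s)/M^2$ for $0\leq s\leq M$, we have
\[
\Delta V(s)=\frac2M\,\one[M\text{ divides }s]-\frac2{M^2}.
\]
Put $c_{ji}=\frac M2\Delta h_j(i)+2MW$, so that $0\leq c_{ji}\leq4MW$. The sum of $V$ over a period is constant. Summation by parts therefore shows that
\[
\sum_{i=0}^{M-1}c_{ji}V(s-i)=\frac M2\sum_{i=0}^{M-1}h_j(i)\,\Delta V(s-i)+\text{const}=h_j(s)+\text{const}.
\]
Hence $\sum_{j,i}c_{ji}V(s_j-i)=S(x)+C$ for a constant $C$. As $V\leq\frac14$, this sum is at most $Z=mM^2W$.

Let $\varepsilon=1/(8Z^2)$. For all $j$ and $0\leq i<M$, define a signal and two nodes by
\[
y_{ji}=\frac{s_j-i}M,\qquad u_{ji}=\SR(y_{ji}),\qquad v_{ji}=\SR\big(\varepsilon c_{ji}(u_{ji}-y_{ji})\big).
\]
All arguments lie in $[-1,1]$. With $\theta=\{y_{ji}\}$, the error $u_{ji}-y_{ji}$ is $1-\theta$ with probability $\theta$, and $-\theta$ otherwise. Consequently,
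\[
\Pr[v_{ji}=1]=\Pr[v_{ji}=-1]=\varepsilon c_{ji}V(s_j-i).
\]
Given $x$, the nodes $v_{ji}$ are independent. Let $\ell=\varepsilon(S(x)+C)\leq\varepsilon Z$ and $q(x)=\Pr[\sum_{j,i}v_{ji}\geq1]$. A union bound gives $q(x)\leq\ell$. The events that one $v_{ji}$ is $1$ and all others are $0$ are disjoint, so $q(x)\geq\ell(1-2\ell)\geq\ell-\varepsilon/4$.

Put $q_0=\varepsilon(C-\frac58)$. If $f(x)=1$, then $S(x)\geq0$ and $q(x)\geq q_0+\frac38\varepsilon$. If $f(x)=0$, then $S(x)\leq-1$ and $q(x)\leq q_0-\frac38\varepsilon$. Both cases occur, so $0\leq q_0\leq\varepsilon Z\leq\frac18$. Add the node $z=\SR(\beta)$ with $\beta=(\frac12-q_0)/(1-q_0)\in[0,\frac12]$, and take the output signal
\[
o=\sum_{j,i}v_{ji}-1+(mM+1)z .
\]
The answer is $1$ with probability $\beta+(1-\beta)q(x)=\frac12+(1-\beta)(q(x)-q_0)$. It is thus correct with probability at least $\frac12+\frac3{16}\varepsilon$.
\end{proof}

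\begin{theorem}\label{thm:maj}
The following are equivalent for a family $f_n\colon\{0,1\}^n\to\{0,1\}$.
\begin{enumerate}
\item It is computed with probability $\frac12+1/\mathrm{poly}(n)$ by linear feedforward networks of any size, over exceptional arithmetics that may depend on $n$.
\item It has depth-two majority circuits of polynomial size.
\item It is computed with probability $\frac12+1/\mathrm{poly}(n)$ by linear feedforward networks over $(\{-1,0,1\},\SR)$ of polynomial size and height at most two.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement implies the second by Remark~\ref{rem:basic} and Lemma~\ref{lem:tomaj}. The second implies the third by Lemma~\ref{lem:frommaj}. The third is a special case of the first.
\end{proof}

\section{The classification and its consequences}

We now combine the translations with the lower bound.

\begin{theorem}\label{thm:main}
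Let $(F,\rho)$ be an arithmetic such that $|F|\geq4$ and $\rho$ is monotone. The following are equivalent.
\begin{enumerate}
\item The arithmetic is not exceptional.
\item For every $\BNL$-program of size $s$ and depth $d$, every $T\geq1$ and every $0<\delta\leq\frac12$, some linear network with $\ordo(sk^2)$ nodes simulates the first $T$ rounds with delay $\ordo((d+1)k)$ and error $\delta$, where $k=\log(sT/\delta)$. The implied constants may depend on the arithmetic.
\item Every Boolean function is computed with probability $\frac23$ by some linear feedforward network.
\end{enumerate}
For every unequally spaced format, the last two statements hold with absolute constants, without the assumptions on $|F|$ and $\rho$.
\end{theorem}

\begin{proof}
If the arithmetic is not exceptional, then $F$ is unequally spaced or $\rho$ is biased. It has conjunctions by Lemma~\ref{lem:uneven} or Lemma~\ref{lem:biased}, and Theorem~\ref{thm:sim} gives the second statement. Lemma~\ref{lem:uneven} has $C=2$ and needs no further assumptions, which gives the final claim.

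Assume the second statement. Given $f$, take a program in which one body is a formula for $f$ in the input predicates. Simulate it with $T=1$ and $\delta=\frac13$, and unroll the network. This gives the third statement.

Finally, over an exceptional arithmetic, no linear feedforward network computes $\IP_{200}$ with probability $\frac23$, by Remark~\ref{rem:basic} and Theorem~\ref{thm:cc}. So the third statement implies the first.
\end{proof}

The size in Theorem~\ref{thm:main} is polylogarithmic in $T$, so very long runs can be simulated.

\begin{corollary}
Fix a non-exceptional arithmetic with at least four numbers and a monotone rule. Every language in $\mathsf{PSPACE}$ is decided with probability $\frac23$ by linear networks of polynomial size, read at a round that depends only on the input length.
\end{corollary}

\begin{proof}
A machine that uses polynomial space is described by a program of polynomial size, with predicates for its tape contents, head position and state. We let it keep its final configuration, which it reaches within $T=2^{\mathrm{poly}(n)}$ rounds. Apply Theorem~\ref{thm:main} with $\delta=\frac13$.
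\end{proof}

By \cite[Theorem~5.1]{AHK}, every floating-point network with piecewise polynomial activation functions translates to an equivalent $\BNL$-program on one-hot encodings of its digits. The size of the program is polynomial in the numbers of nodes, edges and pieces, the order, the precisions and the base. Theorems~\ref{thm:main} and~\ref{thm:float} apply to this program. Thus, with these encodings and in the senses stated in the two theorems, activation functions can be eliminated in every arithmetic that they cover apart from the exceptional one. In the exceptional arithmetic they cannot be eliminated at any size, since the inner product needs $\Omega(n)$ $\ReLU$ evaluations.

\section{Conclusion}

Among formats with at least four numbers and monotone rounding rules, linear networks fail to capture Boolean network logic only when equal spacing and unbiased rounding occur together. In that case, their power is described by depth-two majority circuits, and the number of $\ReLU$ evaluations needed for a function of two arguments is described by communication complexity.

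Our lower bounds assume independent roundings and output rounds fixed in advance. They do not cover shared random bits, or the attention nodes of \cite{AHK}, with which a network chooses when to output. It also remains to determine which formats admit an error-free simulation like that of Theorem~\ref{thm:float}, and to classify rules that may round past a neighbouring number.

\end{document}
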